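# The Price of Distribution-free Dynamics in the Bradley-Terry Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the minimax error for comparing two players at a given time in the time-varying Bradley-Terry model. The result holds on every connected comparison graph of bounded degree, with random fixtures in which each player has at most one game per round. It covers arbitrary Hölder trajectories and independent stationary trajectories of unknown law. The constants do not depend on the number of players.

Effective resistance, which governs the static model, does not determine the answer. If strengths move by $(\nu k)^\alpha$ in $k$ rounds, then every link in a chain of comparisons adds an error of order $\nu^{2\alpha}$ that no amount of data removes. For independent trajectories with $\alpha<1/2$ and a long record, the minimax error for two players at graph distance $d$ is of order $\nu^{\alpha/(2\alpha+1)}+\nu^{2\alpha}d$ on every such graph. For $\alpha\ge1/4$, the distance term disappears in the long run if the dynamics are known and mixing. The optimal rates are attained in polynomial time by estimators built from the lengths of winning streaks.

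## 1 Introduction and Prior Work

### 1.1 Pairwise Comparison Data and the Comparison Graph

In a large league most pairs of players never meet, and they must be compared through chains of opponents. The Bradley-Terry model [4] allows this because log-odds add along a chain. Player $a$ beats player $b$ with probability $\sigma(\beta_a-\beta_b)$, where $\sigma(x)=1/(1+e^{-x})$.

When strengths are constant, the role of the comparison graph is well understood. Ford [8] characterized the existence of the maximum likelihood estimate, and Shah et al. [17] related the error to the Laplacian spectrum. Hendrickx, Olshevsky and Saligrama [12] showed that effective resistance governs the error once each edge is compared often enough. Further guarantees for general graphs appear in [5], [11], [20]. In particular, any two players in a connected league can be compared as accurately as we like by collecting more games.

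### 1.2 The Time-varying (dynamic) Bradley-Terry Model

State-space models [7], [10] handle changing strengths by specifying their law.Bong, Li and Shrotriya [2] proposed a *distribution-free* alternative based on penalized likelihood. It is aimed at sparse data, such as one game per team per round. They proved that the estimate exists when Ford's condition holds for the data aggregated over time. They left error bounds, ranking consistency and the detection of rank changes as objectives.

Later work obtained upper bounds for smooth trajectories by kernel smoothing [3] and by a local spectral method [13]. Other work treats change points [14] and real-valued score differences [1]. These guarantees assume dense comparisons or deteriorate with the spectral gap. To our knowledge, the optimal error on general graphs was not known, nor whether leaving the dynamics unspecified has a statistical cost.

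We answer both questions for graphs of bounded degree. The cost is proportional to the *graph distance* between the two players. Aggregated connectivity therefore guarantees that a ranking can be computed, but not that it is identified.

Several ingredients are classical.

- Unobserved noise flattens a logistic curve [21].
- Fluctuations at the resolution of the design can be undetectable, as in [19].
- Harmonic numbers of waiting times estimate log-probabilities without bias [6], [18].
- The spectral quantity $Q$ below is, up to constants, the error of the Wiener smoother in the linear Gaussian version of the problem.

Our contribution is to show that the flattening accumulates along every graph, to compute its exact size, and to match it with an estimator.

Section 2 sets up the model and Section 3 states the main results. Section 4 gives the estimators, and Section 5 draws consequences for ranking. All proofs are in the Appendix.

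## 2 The Sparse Time-varying Bradley-Terry Model

Let $G=([N],E)$ be a connected simple graph, with edges oriented arbitrarily. For $e=(a,b)$ write $(\nabla u)_e=u_a-u_b$, and let $L=\nabla^\top\nabla$ be the Laplacian. In round $t\in[T]$ a matching $M_t\subseteq E$ is played. Given the strengths and the matchings, the outcomes are independent, with

$$\mathbb P(a\text{ beats }b\text{ in round }t)=\sigma\big(\beta_a(t)-\beta_b(t)\big).$$

Throughout, the fixtures satisfy the following condition for some $q\in(0,1]$.

**Condition (1).** The matchings are i.i.d. and independent of the strengths. For each edge $e$, the event $\{e\in M_t\}$ has probability at least $q$. It is independent of $\{e'\in M_t\}$ for all but at most $1/q$ edges $e'$.

This forces all degrees to be at most $1/q$. Conversely, every graph of maximum degree $\Delta$ admits such fixtures with $q=(2\Delta)^{-2}$. Give the edges independent uniform labels, and play each edge whose label exceeds those of all adjacent edges.

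Fix a smoothness $\alpha\in(0,1]$ and a drift rate $\nu>0$. We consider two meanings of "distribution-free".

**Condition (2)** (arbitrary drift, class $\mathcal A$). The trajectories are deterministic, $|\beta_a(t)|\le3$, and
$$|\beta_a(t)-\beta_a(s)|\le(\nu|t-s|)^\alpha .$$

**Condition (3)** (independent drift, class $\mathcal I$). We have $\beta_a(t)=\mu_a+\zeta_a(t)$, where $\mu$ is deterministic and $\|\nabla\mu\|_\infty\le3$. The processes $\zeta_a$ are independent, centered and strictly stationary, with
$$\mathbb E\,e^{\zeta_a(t)^2}\le2,\qquad \mathbb E|\zeta_a(t)-\zeta_a(s)|^8\le(\nu|t-s|)^{8\alpha}.$$
Their laws are otherwise arbitrary and may differ between players.

Fix distinct players $i,j$ at graph distance $d$, and a round $t_0\in[T]$. Put $\chi=\mathbf 1_i-\mathbf 1_j$. The target and its minimax error over a class $\mathcal C$ are

$$\theta=\langle\chi,\beta(t_0)\rangle,\qquad \mathcal E(\mathcal C)=\inf_{\hat\theta}\sup_{\mathcal C}\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2}.$$

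A *unit flow* from $i$ to $j$ is a vector $f\in\mathbb R^E$ with $\nabla^\top f=\chi$. The minimum of $\|f\|_2^2$ over unit flows is the effective resistance $R$, and $q\le R\le d$. The minimum of $\|f\|_1$ is $d$. With $\gamma=2\alpha/(2\alpha+1)$, define

$$\Gamma(h)=\min_{\nabla^\top f=\chi}\Big\{\frac{\|f\|_2}{\sqrt h}+\nu^{2\alpha}\|f\|_1\Big\},\qquad Q=\big\langle\chi,(I+L/\nu)^{-\gamma}\chi\big\rangle. \tag{1}$$

The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ depend only on $\alpha$ and $q$. The eigenvalues of $L$ are at most $2/q$, so $Q\gtrsim\nu^\gamma$ for $\nu\le1$.

## 3 Minimax error and non-identifiability

**Theorem 3.1.** *There is $\nu_0=\nu_0(\alpha,q)>0$ such that the following holds under Condition (1), for all $\nu\le\nu_0$ and $T\ge24/\nu$, and for every $G,i,j,t_0$.*

1. *If $0<\alpha\le1$, then*
$$\mathcal E(\mathcal A)\asymp\min\Big\{1,\ \min_{h\ge1}\big[(\nu h)^\alpha+\Gamma(h)\big]\Big\}.$$
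2. *If $0<\alpha<1$, then*
$$\mathcal E(\mathcal I)\asymp\sqrt Q+\Gamma(T).$$

*Both rates are attained by polynomial-time estimators that use only $G,\alpha,\nu$ and the data.*

Without the term $\|f\|_1$, the inner minimum in part 1 would be of order $(\nu R)^{\alpha/(2\alpha+1)}$. This is the rate suggested by the static theory and a bias-variance trade-off. Parallel routes reduce $\|f\|_2$, but they cannot bring $\|f\|_1$ below $d$.

The next theorem shows that the distance term reflects a failure of identifiability. It needs neither bounded degree nor Condition (1).

**Theorem 3.2.** *Let $\nu\le\nu_0(\alpha)$. For every connected graph $G$ and every $i,j$, there are two models $P_-,P_+$ in $\mathcal I$ with the following properties.*

1. *The data have the same law under both models. This holds for every $T$ and every rule for choosing matchings in $G$, including rules that use past outcomes.*
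2. *At all times, $\pm(\beta_i(t)-\beta_j(t))\ge\nu^{2\alpha}d/768-\nu^\alpha$ under $P_\pm$.*

*Within each model, all the processes $\zeta_a$ have the same law.*

The idea is to arrange the players on a staircase that repeatedly goes up by $1$, up by $1$, and down by $2$. Round-to-round noise of size $\nu^\alpha$ changes the apparent size of each step by order $\nu^{2\alpha}$. It shrinks small and large steps by different proportions. A staircase that appears level can therefore gain or lose order $\nu^{2\alpha}$ every three steps.

## 4 Methods for Model Estimation

To match the lower bound, we need estimates on each edge with bias $O(\nu^{2\alpha})$. The logit of a smoothed win rate has a larger bias. We instead estimate log-odds from a few consecutive games, and smooth afterwards.

By reversing time we may assume $t_0\le(T+1)/2$. Let $h_0$ be the smallest power of two that is at least $\nu^{-\gamma}$, and let $H=\lfloor T/12\rfloor$. For small $\nu$ we have $h_0\le1/\nu\le H$.

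### 4.1 Streak statistics

Fix $e=(a,b)$. Let $y_t=+1$ if $a$ beats $b$ in round $t$, let $y_t=-1$ if $b$ beats $a$, and let $y_t=0$ if they do not meet.

Given a finite string of such symbols, delete its zeros. If what remains starts with a maximal run of $n$ symbols equal to $\pm1$, put
$$S=\pm\Big(1+\frac12+\dots+\frac1n\Big).$$
Put $S=0$ if nothing remains.

For the strides $s=1,2,3$, let $S_{t,s}=S(y_t,y_{t+s},\dots,y_{t+(h_0-1)s})$. Let $\kappa_h$ be the threefold convolution of the uniform distribution on $\{0,\dots,h-1\}$. Define

$$W_{e,t}=3S_{t,1}-3S_{t,2}+S_{t,3},\qquad \bar W_e(h)=\sum_u\kappa_h(u)W_{e,t_0+u}.$$

A bar denotes the same average for any other sequence. For $h\le H$, only rounds in $[T]$ are used.

**Lemma 4.1.** *Assume Condition (1) and either Condition (2) or Condition (3). Put*
$$\xi_{e,t}=W_{e,t}-\mathbb E[W_{e,t}\mid\beta],\qquad r(h)=\mathbb E[\bar W(h)\mid\beta]-\nabla\bar\beta(h).$$
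*Whenever the rounds involved lie in $[T]$:*

1. *$\mathbb E\big(\sum_{e,t}c_{e,t}\xi_{e,t}\big)^2\lesssim\sum_{e,t}c_{e,t}^2$ for all deterministic weights $c$.*
2. *$\|r_e(h)\|_{L^2}\lesssim\nu^{2\alpha}$ for every edge $e$ and every integer $h\ge h_0$.*
3. *$r_e(h)$ depends only on the trajectories of the endpoints of $e$. Under Condition (3), its mean depends on neither $h$ nor $t_0$.*

### 4.2 One bandwidth for arbitrary drift

If the inner minimum in part 1 of Theorem 3.1 is at least $1$, output $0$. Otherwise let $h^*$ attain it, and put $h=\max(h_0,\lceil h^*\rceil)$. Let $f$ attain $\Gamma(h)$, and output

$$\hat\theta=\langle f,\bar W(h)\rangle. \tag{2}$$

Finding $f$ is a second-order cone program.

### 4.3 Several bandwidths for independent drift

Averages over many independent players fluctuate little, so they can be smoothed for longer. Let $h$ range over the powers of two in $[h_0,1/\nu]$, and put $\lambda_h=1/(h(\nu h)^{2\alpha})$.

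Let $\chi_h$ be the projection of $\chi$ on the eigenspaces of $L$ with eigenvalue in $(\lambda_h,\lambda_{h/2}]$. For $h=h_0$ use $(\lambda_{h_0},\infty)$ instead. Put $\chi_*=\chi-\sum_h\chi_h$ and $f_h=\nabla L^+\chi_h$. With $f$ attaining $\Gamma(H)$, output

$$\hat\theta=\langle f,\bar W(H)\rangle+\sum_h\big\langle f_h,\bar W(h)-\bar W(H)\big\rangle. \tag{3}$$

## 5 Application - Consistency in Ranking

**Corollary 5.1.** *In the setting of Theorem 3.1, let $0<\alpha<1$ and $T\ge\nu^{-3}$. Then $\mathcal E(\mathcal I)\asymp\sqrt Q+\nu^{2\alpha}d$, and on every graph*

$$Q\lesssim\begin{cases}\nu^{\gamma}&\alpha<1/2,\\ \nu^{1/2}\log(1/\nu)&\alpha=1/2,\\ \nu^{1/2}&\alpha>1/2.\end{cases}$$

*In particular:*

1. *If $\alpha<1/2$, then $\mathcal E(\mathcal I)\asymp\nu^{\alpha/(2\alpha+1)}+\nu^{2\alpha}d$.*
2. *Along any sequence of graphs with $\nu\to0$, we have $\mathcal E(\mathcal I)\to0$ if and only if $\nu^{2\alpha}d\to0$.*

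In part 1 the graph enters only through $d$. Resistance and spectral gap play no role.

The distance $\nu^{-2\alpha}$ is also the threshold for ranking. If $\nu^{2\alpha}d\to0$, Chebyshev's inequality shows that (3) misorders two players separated by a fixed gap with vanishing probability. If $\nu^{2\alpha}d$ exceeds a large constant, Theorem 3.2 shows that no procedure beats a coin toss, even when the gap is always at least $1$.

The distance term comes from not knowing the dynamics, and it affects levels rather than changes.

**Proposition 5.2.** *Assume Conditions (1) and (3), with $1/4\le\alpha<1$ and $\nu\le\nu_0$. The following bounds hold for every $d$.*

1. *Suppose the laws of the $\zeta_a$ are known and mixing, while $\mu$ is unknown. Then some estimator satisfies $\limsup_{T\to\infty}\mathbb E(\hat\theta-\theta)^2\lesssim Q$.*
2. *With unknown laws, the change in $\beta_i-\beta_j$ between any two rounds in $[1,T-6/\nu]$ can be estimated with mean squared error $\lesssim Q$.*

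One can thus learn which of two distant players has gained on the other, even when one cannot learn which is stronger.

Table 1 evaluates part 1 of Theorem 3.1 for Lipschitz trajectories.

| Graph and pair | $R$ | $\mathcal E(\mathcal A)$ for $\alpha=1$, capped at $1$ |
|---|---|---|
| Tree, any pair | $d$ | $(\nu d)^{1/3}$ |
| Square grid, opposite corners | $\log d$ | $(\nu\log d)^{1/3}+\nu^2d$ |
| Cubic grid, opposite corners | $1$ | $\nu^{1/3}+\nu^2d$ |

Table 1: Resistance and minimax error, up to constants.

For the grids, average the monotone lattice paths that follow straight segments from the two corners to a random point of the central sub-box. This standard random-path construction [16] gives a single flow with $\|f\|_1=d$ and $\|f\|_2^2\asymp R$. On the cubic grid the resistance is bounded, yet comparison fails at distance $\nu^{-2}$.

## 6 Conclusion

Under distribution-free dynamics, a chain of sparse comparisons is limited by its length as well as by its resistance. Theorem 3.1 gives the exact combination of the two on every graph of bounded degree.

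The results have the following limits.

- The constants depend on $q$, so the upper bounds are not sharp for dense comparison graphs.
- The estimators use $\alpha$ and $\nu$.
- The distance barrier is proved for one game per player per round, and it uses fluctuations on the scale of a single round.
- We have not determined whether the penalized estimators of [2] attain these rates.

## 7 Appendix

### 7.1 Proof of Lemma 4.1

Fix an edge $e$ and write $g(t)=(\nabla\beta(t))_e$. Under Condition (2) or (3), every moment of $e^{|g(t)|}$ is bounded uniformly in $t$, and

$$\|g(t)-g(t')\|_{L^8}\le2(\nu|t-t'|)^\alpha. \tag{4}$$

#### 7.1.1 Expansion in the length of the string

Let $D_k=S(y_0,\dots,y_{k-1})-S(y_0,\dots,y_{k-2})$. Then $|D_k|\le1$, and $D_k=0$ if the first $k$ symbols include both signs.

Put $w=\mathbb P(e\in M_t)\ge q$. Suppose the symbols are independent, with $\mathbb P(y_u=\pm1)=w\sigma(\pm z_u)$. Define the convex function $A(z)=k^{-1}\sum_{u<k}e^{12|z_u|}$. Using $\sigma(-|x|)\ge e^{-|x|}/2$ and Jensen's inequality,

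$$\mathbb P_z(D_k\ne0)\le2\exp\Big(-\frac q2\sum_ue^{-|z_u|}\Big)\le\frac2k\sum_u\exp\Big(-\frac{qk}2e^{-|z_u|}\Big)\lesssim k^{-12}A(z). \tag{5}$$

Let $\Psi_k(z)=\mathbb E_zD_k$. Since $|\sigma'|,|\sigma''|\le\sigma$, each first or second partial derivative of the probability of a string is bounded by that probability. Hence $\Psi_k$ and its first and second partial derivatives are $O(k^{-12}A(z))$.

Now let the log-odds be a constant $x$, and put $p=\sigma(x)$. The first $n$ games are all wins with probability $p^n$, and all losses with probability $(1-p)^n$. Therefore

$$\sum_{k\ge1}\Psi_k(x\mathbf 1)=\sum_{n\ge1}\frac{p^n-(1-p)^n}{n}=\log\frac p{1-p}=x. \tag{6}$$

#### 7.1.2 Variance

Write $S_{t,s}=\sum_{k\le h_0}D_{k,t,s}$, and fix $k$ and $s$. Given $\beta$, the variables $D_{k,t,s}$ at times at least $3k$ apart are independent. By (5), their second moments are $O(k^{-12})$. Thus

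$$\Big\|\sum_tc_{e,t}\big(D_{k,t,s}-\mathbb E[D_{k,t,s}\mid\beta]\big)\Big\|_{L^2}^2\lesssim k^{-11}\sum_tc_{e,t}^2 .$$

Minkowski's inequality over $k$ and $s$ proves part 1 for a single edge. Given $\beta$, the record of $e$ is independent of the record of $e'$ for all but $1/q$ edges $e'$. Summing covariances proves part 1 in general.

#### 7.1.3 Bias

Put $\psi_{k,u}(x)=\partial_u\Psi_k(x\mathbf 1)$ and $\Omega_{k,u}(x)=\int_0^x\psi_{k,u}$. Then

$$|\psi_{k,u}'(x)|\lesssim k^{-11}e^{12|x|},\qquad \sup_t\|\Omega_{k,u}(g(t))\|_{L^2}\lesssim k^{-12}.$$

Take $x=g(t)$ and $z_u=g(t+su)$. Two Taylor expansions give

$$\Psi_k(z)=\Psi_k(x\mathbf 1)+\sum_{u<k}\psi_{k,u}(x)(z_u-x)+O\Big(k^{-12}\big(A(z)+e^{12|x|}\big)\Big(\sum_u|z_u-x|\Big)^2\Big),$$

$$\psi_{k,u}(x)(z_u-x)=\Omega_{k,u}(z_u)-\Omega_{k,u}(x)+O\Big(k^{-11}\big(e^{12|x|}+e^{12|z_u|}\big)(z_u-x)^2\Big).$$

By (4) and Hölder's inequality, the total remainder for a given $k$ has $L^2$ norm $O(k^{-8}\nu^{2\alpha})$.

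Truncating (6) at $k=h_0$ costs $O(h_0^{-3})$ in $L^2$. Since $3\gamma\ge2\alpha$, we have $h_0^{-3}\le\nu^{2\alpha}$. Hence

$$\mathbb E[S_{t,s}\mid\beta]=g(t)+\sum_{k\le h_0}\sum_{u<k}\big[\Omega_{k,u}(g(t+su))-\Omega_{k,u}(g(t))\big]+O_{L^2}(\nu^{2\alpha}).$$

The weights $3,-3,1$ sum to one. They turn each bracket into the third difference, with step $u$, of the sequence $\Omega_{k,u}(g(\cdot))$.

Average against $\kappa_h$ and move the three differences onto its three convolution factors. Each differenced factor has $\ell_1$ norm at most $2u/h$. The brackets therefore contribute at most

$$C\sum_kk\,(k/h)^3\,k^{-12}\lesssim h^{-3}\le\nu^{2\alpha}$$

in $L^2$. This proves part 2.

Finally, $r_e(h)$ is a function of $g$. Under Condition (3), stationarity makes $\mathbb EW_{e,t}-\mathbb Eg(t)$ constant in $t$. This proves part 3. ∎

### 7.2 Proof of Theorem 3.1: upper bounds

#### 7.2.1 Arbitrary drift

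Let $\rho=\min_{h\ge1}[(\nu h)^\alpha+\Gamma(h)]$. If $\rho\ge1$, the estimate $0$ has error at most $6$.

Otherwise $h^*<1/\nu$, so $h\le H$. For the estimator (2),

$$\hat\theta-\theta=\langle\chi,\bar\beta(h)-\beta(t_0)\rangle+\langle f,\bar\xi(h)\rangle+\langle f,r(h)\rangle .$$

The first term is at most $2(3\nu h)^\alpha$ in absolute value. Since $\|\kappa_h\|_2\le h^{-1/2}$, Lemma 4.1 bounds the other two in $L^2$ by $C\Gamma(h)\le C\Gamma(h^*)$.

It remains to account for raising $h^*$ to $h_0$. Since $R\ge q$,
$$\rho\ge\min_{h'\ge1}\big[(\nu h')^\alpha+\sqrt{q/h'}\big]\gtrsim\nu^{\gamma/2}\asymp(\nu h_0)^\alpha .$$
So the total error is $O(\rho)$.

#### 7.2.2 Independent drift

The eigenvalues in the band of $\chi_h$ are $O(\lambda_h)$, and $\lambda_h/\nu=(\nu h)^{-2\alpha-1}\ge1$. The eigenvalues in the band of $\chi_*$ are at most $8\nu$. Therefore

$$\|\chi_*\|_2^2+\sum_h(\nu h)^{2\alpha}\|\chi_h\|_2^2\lesssim Q. \tag{7}$$

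We have $\nabla^\top f_h=\chi_h$ and $\langle f_h,f_{h'}\rangle=\langle\chi_h,L^+\chi_{h'}\rangle$. So the $f_h$ are orthogonal, and

$$\sum_h\frac{\|f_h\|_2^2}h\le\sum_h\frac{\|\chi_h\|_2^2}{h\lambda_h}\lesssim Q,\qquad\sum_h\|f_h\|_2^2\le R\le d. \tag{8}$$

The error of (3) is $X_1+X_2+X_3+X_4$, where

$$\begin{aligned}
X_1&=\langle f,\bar\xi(H)+r(H)\rangle,\\
X_2&=\sum_h\langle f_h,\bar\xi(h)-\bar\xi(H)\rangle,\\
X_3&=\sum_h\langle f_h,r(h)-r(H)\rangle,\\
X_4&=\langle\chi_*,\bar\zeta(H)-\zeta(t_0)\rangle+\sum_h\langle\chi_h,\bar\zeta(h)-\zeta(t_0)\rangle .
\end{aligned}$$

**The terms $X_1$ and $X_2$.** Lemma 4.1 gives $\|X_1\|_{L^2}\lesssim\Gamma(H)\lesssim\Gamma(T)$. Lemma 4.1, orthogonality and (8) give $\mathbb EX_2^2\lesssim Q$.

**The term $X_3$.** By part 3 of Lemma 4.1, the contribution of each edge is centered, and edges with no common endpoint contribute independently. Degrees are bounded, so

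$$\mathbb EX_3^2\lesssim\nu^{4\alpha}\sum_e\Big(\sum_h|f_h(e)|\Big)^2. \tag{9}$$

There are $O(\log(1/\nu))$ bands. By Cauchy-Schwarz and (8),

$$\mathbb EX_3^2\lesssim\nu^{4\alpha}d\log(1/\nu)\le(\nu^{2\alpha}d)^2+\nu^{4\alpha}\log^2(1/\nu)\lesssim\Gamma(T)^2+Q.$$

The last step uses $4\alpha>\gamma$ and $Q\gtrsim\nu^\gamma$.

**The term $X_4$.** By independence of the players, its first part has second moment $O(\|\chi_*\|_2^2)$.

For the second part, let $F_a$ be the spectral measure of $\zeta_a$. For $l\ge0$, let
$$B_l=\{\omega:\ \pi2^{-l-1}<|\omega|\le\pi2^{-l}\}.$$
On $B_l$ we have $|1-e^{\mathrm i\omega2^l}|^2\ge2$. The increment bound in Condition (3) then gives $F_a(B_l)\le(\nu2^l)^{2\alpha}$. Also $|1-\hat\kappa_{2^n}(\omega)|\lesssim\min(1,2^{n-l})$ on $B_l$, and this multiplier vanishes at $\omega=0$. For real numbers $x_n$ it follows that

$$\mathbb E\Big(\sum_nx_n\big(\bar\zeta_a(2^n)-\zeta_a(t_0)\big)\Big)^2\lesssim\sum_l\Big(\sum_n(\nu2^n)^\alpha|x_n|\,J_{n-l}\Big)^2\lesssim\sum_n(\nu2^n)^{2\alpha}x_n^2 .$$

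Here $J_n=2^{-\alpha n}\min(1,2^n)$, which is summable over $\mathbb Z$ because $0<\alpha<1$. The last step is Young's convolution inequality.

Take $x_n=\chi_{2^n}(a)$ and sum over the independent players. By (7), $\mathbb EX_4^2\lesssim Q$. ∎

### 7.3 Proof of Theorem 3.2

#### 7.3.1 The staircase

Put $\delta=\nu^\alpha/4$ and $v_0=\delta^2/2$. For $v\in[0,\delta^2]$, define

$$F_v(x)=\tfrac12\sigma(x)+\tfrac14\sigma(x+2\sqrt v)+\tfrac14\sigma(x-2\sqrt v).$$

This is the win probability at gap $x$ when each player receives independent noise $\pm\sqrt v$. It is strictly increasing in $x$, and $F_v(-x)=1-F_v(x)$. It is even and analytic in $\sqrt v$, hence smooth in $v$ near $0$, with $\partial_vF_v=\sigma''$ at $v=0$.

For $n=1,2$, define $x_n(v)$ by $F_v(x_n(v))=F_{v_0}(n)$. As $\nu\to0$, uniformly on $[0,\delta^2]$,

$$x_n'(v)\to-\frac{\sigma''(n)}{\sigma'(n)}=\tanh(n/2).$$

Since $2\tanh(1/2)-\tanh(1)>0.16$, for small $\nu$ we have $|x_n'|\le1$ and $2x_1'-x_2'\ge1/8$.

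Define $m_v(\ell)$ for integers $\ell\ge0$ by $m_v(0)=0$ and the periodically repeated increments $x_1(v),x_1(v),-x_2(v)$. Then $m_{v_0}(\ell)=\ell\bmod3$, and

$$\big|\partial_v\big(m_v(\ell)-m_v(\ell')\big)\big|\le|\ell-\ell'|,\qquad m_0(3k)\le-\frac{k\delta^2}{16},\qquad m_{\delta^2}(3k)\ge\frac{k\delta^2}{16}. \tag{10}$$

Assign levels $\ell_a\in\{0,\dots,3k\}$ with $\ell_j=0$ and $\ell_i=3k$. Given a profile $v(t)\in[0,\delta^2]$ and i.i.d. uniform signs $\varepsilon_a(t)$, set

$$\beta_a(t)=m_{v(t)}(\ell_a)+\sqrt{v(t)}\,\varepsilon_a(t). \tag{11}$$

Each round is a matching, so no sign enters two games. Integrate out the signs. Given the past and $M_t$, the games of round $t$ are then independent, with win probabilities

$$F_{v(t)}\big(m_{v(t)}(\ell_a)-m_{v(t)}(\ell_b)\big). \tag{12}$$

If $|\ell_a-\ell_b|\le1$, the argument of $F_{v(t)}$ is $0$, $\pm x_1(v(t))$ or $\pm x_2(v(t))$. In that case (12) does not depend on $v(t)$.

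#### 7.3.2 The two models

Take $k=\lfloor d/3\rfloor$ and $\ell_a=\min(\operatorname{dist}(a,j),3k)$. Let $P_-$ use $v\equiv0$ and let $P_+$ use $v\equiv\delta^2$.

Both models belong to $\mathcal I$, because their baseline gaps on edges are at most $2+\delta^2$ and their increments are at most $2\delta$. Adjacent levels differ by at most one, so the two models give the same law to the data.

By (10), under $P_\pm$,

$$\pm\big(\beta_i(t)-\beta_j(t)\big)\ge\frac{k\delta^2}{16}-2\delta\ge\frac{\nu^{2\alpha}d}{768}-\nu^\alpha .\qquad∎$$

### 7.4 Proof of Theorem 3.1: lower bounds

#### 7.4.1 The spectral term

Let $\alpha<1$. Take $\mu=0$, and let the $\zeta_a$ be independent Gaussian processes with spectral density

$$\varphi(\omega)=c\,\nu^{2\alpha}(\nu+|\omega|)^{-2\alpha-1}.$$

Integrals here are over $[-\pi,\pi]$ against $d\omega/2\pi$. We have $\int\varphi\lesssim c$ and $\int\min(4,\omega^2t^2)\varphi\lesssim c(\nu t)^{2\alpha}$. So this model lies in $\mathcal I$ for small $c$.

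Let $\Sigma$ be the covariance matrix of $(\beta_a(t))_{a\in[N],\,t\in[T]}$. In a direction $u$, the Fisher information of the data is at most $\sum_t\|\nabla u(t)\|_2^2$. Integration by parts gives
$$\mathbb E\big[(\hat\theta-\theta)\,\partial_u\log p(\beta,\text{data})\big]=\langle\chi,u(t_0)\rangle .$$
Cauchy-Schwarz then yields the van Trees inequality [9]:

$$\mathbb E(\hat\theta-\theta)^2\ge\frac{\langle\chi,u(t_0)\rangle^2}{u^\top\Sigma^{-1}u+\sum_t\|\nabla u(t)\|_2^2}. \tag{13}$$

Put $U(\omega)=(\varphi(\omega)^{-1}I+L)^{-1}\chi$ and $u(t)=\int e^{\mathrm i\omega(t-t_0)}U(\omega)$. Let $V=\langle\chi,u(t_0)\rangle=\int\langle\chi,U\rangle$.

We have $u^\top\Sigma^{-1}u=\sup_x\langle x,u\rangle^2/x^\top\Sigma x\le\int\|U\|_2^2/\varphi$, by Cauchy-Schwarz in the Fourier domain. With Parseval's identity, the denominator of (13) is therefore at most $V$. Hence $\mathcal E(\mathcal I)^2\ge V$.

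For an eigenvalue $\lambda$ of $L$, put $\omega_\lambda=\nu(1+\lambda/\nu)^{1/(2\alpha+1)}$. This is at most $\pi$ for small $\nu$. On $|\omega|\le\omega_\lambda$ we have $\varphi^{-1}\lesssim\nu+\lambda$, so

$$\int\frac1{\varphi^{-1}+\lambda}\gtrsim\frac{\omega_\lambda}{\nu+\lambda}=(1+\lambda/\nu)^{-\gamma}.$$

Summing over the spectrum gives

$$\mathcal E(\mathcal I)\gtrsim\sqrt Q\gtrsim\nu^\alpha. \tag{14}$$

#### 7.4.2 A staircase adapted to the flow problem

Fix $h\ge1$. The objective in (1) is a norm, and its dual unit ball is the sum of an $\ell_2$ ball and an $\ell_\infty$ ball. The orthogonal complement of $\ker\nabla^\top$ consists of gradients. By duality,

$$\Gamma(h)=\max\big\{\phi_i-\phi_j:\ \nabla\phi=u+w,\ \|u\|_2\le h^{-1/2},\ \|w\|_\infty\le\nu^{2\alpha}\big\}.$$

Take a maximizer with $\phi_j=0$. Let $K\ge2$ be a large absolute constant, and let $0\le\eta\le\Gamma(h)$. Put $k=\lfloor\eta/(3K\nu^{2\alpha})\rfloor$. Let $\ell_a$ be $\lfloor\phi_a/(K\nu^{2\alpha})\rfloor$ clipped to $[0,3k]$. Then $\ell_j=0$ and $\ell_i=3k$.

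Call an edge *long* if $|(\nabla\ell)_e|\ge2$. On a long edge,
$$|(\nabla\phi)_e|\ge K\nu^{2\alpha}|(\nabla\ell)_e|/2,\qquad\text{so}\qquad|u_e|\ge K\nu^{2\alpha}|(\nabla\ell)_e|/4.$$
Consequently

$$\sum_{e\text{ long}}\big(\delta^2(\nabla\ell)_e\big)^2\le\frac1{K^2h}. \tag{15}$$

By (10) and (15), $|m_v(\ell_a)-m_v(\ell_b)|\le3$ on every edge. So the probabilities (12) stay in a fixed compact subset of $(0,1)$. As $v$ varies, they change by $O(\delta^2|(\nabla\ell)_e|)$ on long edges and not at all on the others.

Consider two profiles $v_-,v_+$ that differ in at most $3h$ rounds, with $v_-(t_0)=0$ and $v_+(t_0)=\delta^2$. By (15), the Kullback-Leibler divergence between the two laws of the data is $O(K^{-2})$. Choose $K$ to make it at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Thus, under at least one profile, $\hat\theta$ falls on the wrong side of zero with probability at least $1/4$. By (10), on this event it is at least $k\delta^2/16$ away from $m_{v(t_0)}(3k)$. Also $|\theta-m_{v(t_0)}(3k)|\le2\delta$. Every estimator therefore satisfies

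$$\max_\pm\|\hat\theta-\theta\|_{L^2}\ge\frac{k\delta^2}{32}-2\delta\ge c\eta-C\nu^\alpha. \tag{16}$$

#### 7.4.3 Independent drift

Take $h=T$, $\eta=\Gamma(T)$ and constant profiles. Both models lie in $\mathcal I$, so (16) gives $\mathcal E(\mathcal I)\ge c\Gamma(T)-C\nu^\alpha$. Together with (14), this proves $\mathcal E(\mathcal I)\gtrsim\sqrt Q+\Gamma(T)$.

#### 7.4.4 Arbitrary drift

Take $1\le h\le1/\nu$, $\eta=\min\{\Gamma(h),(\nu h)^\alpha\}$, and

$$v_\pm(t)=v_0\big(1\pm(1-|t-t_0|/h)_+\big).$$

Then $3k\delta^2\le(\nu h)^\alpha/32$. By (10), every realization of (11) satisfies $|\beta_a(t)|\le3$. For $t\ne s$, it also satisfies

$$|\beta_a(t)-\beta_a(s)|\le3k\delta^2\min(1,|t-s|/h)+2\delta\le(\nu|t-s|)^\alpha .$$

So both priors are supported on $\mathcal A$, and (16) gives $\mathcal E(\mathcal A)\ge c\eta-C\nu^\alpha$.

We also have $\mathcal E(\mathcal A)\gtrsim\nu^\alpha$. To see this, compare $\beta\equiv0$ with the trajectory whose only nonzero entry is $\beta_i(t_0)=\nu^\alpha$. At most one game is affected, so the divergence is at most $1/8$, and the same two-point argument applies. Combining the two bounds,

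$$\mathcal E(\mathcal A)\gtrsim\max_{1\le h\le1/\nu}\min\{\Gamma(h),(\nu h)^\alpha\}. \tag{17}$$

The function $\Gamma$ is continuous and decreasing, and $\Gamma(1)\ge\sqrt q>\nu^\alpha$ for small $\nu$. If $\Gamma(h)=(\nu h)^\alpha$ for some $h\le1/\nu$, the right side of (17) is at least $\rho/2$. Otherwise it equals $1$. ∎

### 7.5 Proofs for Section 5

#### 7.5.1 Corollary 5.1

Clearly $\Gamma(T)\ge\nu^{2\alpha}d$. The flow along a shortest path gives

$$\Gamma(T)\le\sqrt{d/T}+\nu^{2\alpha}d\le2\nu^{2\alpha}d+\frac1{T\nu^{2\alpha}}\lesssim\nu^{2\alpha}d+\sqrt Q .$$

This proves the first claim.

Let $M(s)$ be the squared norm of the projection of $\chi$ on the eigenspaces with eigenvalue at most $s$. We show that $M(s)\lesssim\sqrt s$, following the argument of [15]. This is trivial for $s\ge1$.

For $s<1$, take a unit vector $u$ in these eigenspaces, so that $\|\nabla u\|_2^2\le s$. Put $n=\lceil s^{-1/2}\rceil$.

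- If $d<n$, then $|u_i-u_j|\le\sqrt{ns}$.
- Otherwise, one of the first $n$ vertices of a shortest path from $i$ to $j$ has $|u_a|\le n^{-1/2}$. Hence $|u_i|\le n^{-1/2}+\sqrt{ns}$, and the same bound holds for $u_j$.

In both cases $\langle\chi,u\rangle^2\lesssim\sqrt s$, as required. Summing over dyadic bands,

$$Q\lesssim\sqrt\nu+\sum_{s=2^l\nu\le4/q,\ l\ge1}(\nu/s)^\gamma\sqrt s .$$

The three cases correspond to $\gamma<1/2$, $\gamma=1/2$ and $\gamma>1/2$. Part 1 follows because $Q\gtrsim\nu^\gamma$. Part 2 follows because $Q\to0$ uniformly over graphs. ∎

#### 7.5.2 Proposition 5.2

For $\alpha\ge1/4$, the right side of (9) has a bound that does not involve $d$. By Cauchy-Schwarz and (8),

$$\nu^{4\alpha}\sum_e\Big(\sum_h|f_h(e)|\Big)^2\le\nu^{4\alpha}\Big(\sum_hh\Big)\sum_h\frac{\|f_h\|_2^2}h\lesssim\nu^{4\alpha-1}Q\le Q. \tag{18}$$

**Part 1.** Independent mixing processes are jointly ergodic. So the fraction of games on the edge $(a,b)$ won by $a$ converges almost surely to
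$$\mathbb E\,\sigma\big(\mu_a-\mu_b+\zeta_a(0)-\zeta_b(0)\big).$$
This is a known, continuous, strictly increasing function of $\mu_a-\mu_b\in[-3,3]$. Clip the fraction to the range of this function, invert it, and sum along a path. This gives an $L^2$-consistent estimate of $\langle\chi,\mu\rangle$.

Use this estimate in (3) in place of $\langle f,\bar W(H)\rangle$. The term $X_1$ is replaced by the difference between the estimate and $\langle\chi,\bar\beta(H)\rangle$. That difference tends to zero in $L^2$ by the mean ergodic theorem. The terms $X_2,X_3,X_4$ have second moments $O(Q)$, by Section 7.2.2 and (18).

**Part 2.** Let $\bar W(h;t)$ be the average started at round $t$. For rounds $t_0,t_1\le T-6/\nu$, use

$$\sum_h\big\langle f_h,\bar W(h;t_1)-\bar W(h;t_0)\big\rangle .$$

The baselines $\mu$ cancel, and the error has three parts.

- The $\xi$ terms are bounded as $X_2$ was.
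- The $r$ terms are centered by part 3 of Lemma 4.1, so they satisfy (9) and (18).
- The remaining terms are $\langle\chi_*,\zeta(t_0)-\zeta(t_1)\rangle$ and the sums $\sum_h\langle\chi_h,\bar\zeta(h;t)-\zeta(t)\rangle$ for $t=t_0,t_1$. These are bounded as in $X_4$.

Each part has second moment $O(Q)$. ∎
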